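# Penalized Quasi-Likelihood in Generalized Linear Mixed Models: Sharp Growth Conditions and Bias Removal by Halving the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized quasi-likelihood (PQL) fits a generalized linear mixed model without evaluating any integral. For $m$ independent clusters of size about $n$, Ning, Hui and Welsh found its limiting distributions when every covariate has both a fixed and a random coefficient. They assumed $m=o(n)$ conditionally on the random effects, and $m=o(n^2)$ unconditionally. We derive expansions that hold as $m,n\to\infty$ at arbitrary relative rates. They allow cluster-level and unpartnered covariates, and cover Poisson and logistic models with normal random effects. The limit laws for the random effects, the prediction gap and the linear predictor need no growth restriction. For the fixed effects, the known restrictions are sharp because of a bias of order $1/n$, which we compute. This bias vanishes for all fixed effects at once when the working covariance matrix is twice the true one. Two PQL fits therefore attain the limiting distribution of maximum likelihood for between-cluster effects and the covariance matrix when $m=o(n^4)$, and for within-cluster effects when $m=o(n^3)$.

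**Keywords** Bias reduction, Clustered data, Incidental parameters, Prediction gap, Stein's identity

## 1 Introduction

The likelihood of a generalized linear mixed model (GLMM) is an integral over the random effects, and it rarely has a closed form. Penalized quasi-likelihood (PQL; Breslow and Clayton, 1993) replaces the integration by a maximization. It is fast, but biased when clusters are small (Breslow and Lin, 1995). It is therefore important to know how large the cluster size $n$ must be, relative to the number of clusters $m$, for inference based on PQL to be valid.

Consistency of PQL for growing clusters was studied by Vonesh et al. (2002) and Hui et al. (2017). Bellamy et al. (2005) found a bias of order $1/n$ for a cluster-level coefficient. The closest work to ours is Ning, Hui and Welsh (2026), cited below as NHW. They obtained limiting distributions for the fixed and random effects, and discovered that the prediction gap $\hat b_i-\dot b_i$ can have a normal scale-mixture limit. Their main theorems restrict the growth of $m$ and require every covariate to be *partnered*, that is, to carry both a fixed and a random coefficient. They also require a variance function bounded away from zero, which fails for Poisson and Bernoulli responses when the random effects are unbounded. For exact maximum likelihood, see Jiang et al. (2022), and Gao et al. (2026), who treat random intercept models without a growth restriction.

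We remove the growth restrictions for the random effects and show that they are sharp for the fixed effects. We then show that halving the PQL penalty relaxes them substantially. The table lists the conditions for a correctly centred limit law. Its last column assumes normal random effects.

| Quantity | NHW | General penalty | Halved penalty |
|---|---|---|---|
| Random effects, conditional | $m=o(n)$ | none | none |
| Prediction gap | $m=o(n^2)$ | none | none |
| Linear predictor | $n^{1/2}\ll m\ll n^2$ | none | none |
| Partnered fixed effects, conditional | $m=o(n)$ | $m=o(n)$, sharp | $m=o(n^3)$ |
| Partnered fixed effects, unconditional | $m=o(n^2)$ | $m=o(n^2)$, sharp | $m=o(n^4)$ |
| Unpartnered within-cluster effects | special cases only | $m=o(n)$, sharp | $m=o(n^3)$ |
| Random effects covariance | no limit law | $m=o(n^2)$ | $m=o(n^4)$ |

Several ingredients have precedents. Expansions of incidental parameter bias, with analytical or jackknife corrections, are well developed for panel data (Hahn and Newey, 2004; Fernández-Val and Lee, 2013; Jochmans and Weidner, 2018), and the thresholds $n^3$ and $n^4$ are familiar there. Arellano and Bonhomme (2009) studied which priors remove this bias from an integrated likelihood. In additive noise models, about half of the Bayes shrinkage is known to reproduce the spread of the latent variables (Louis, 1984; Liang, 2025). To our knowledge, it is new that halving the PQL penalty removes the leading bias of every regression coefficient in a canonical-link GLMM, with no correction term to estimate.

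Our proofs also differ from those of NHW, which start from consistency uniformly over clusters. That property is false when $m$ is very large. We instead bound the contribution of each cluster whether or not it is well estimated.

Section 2 defines the model. Sections 3 and 4 treat the conditional and unconditional regimes. Section 5 compares the theory with published simulations, and Section 6 concludes. The supplementary material contains the proofs.

## 2 Generalized Linear Mixed Models

Cluster $i=1,\dots,m$ has responses $y_{i1},\dots,y_{in_i}$. Put $N=\sum_i n_i$ and $n=N/m$, and let a dot mark a true value. Given the random effects $\dot b=(\dot b_1,\dot b_2,\dots)$, the responses are independent with densities $\exp[\{y\dot\eta_{ij}-a(\dot\eta_{ij})\}/\dot\phi+c(y,\dot\phi)]$, where

$$\eta_{ij}=z_{ij}^\top(U_i\alpha+b_i)+w_{ij}^\top\gamma. \tag{1}$$

The vectors $z_{ij},w_{ij}$ and matrices $U_i$ are non-random and of fixed dimension. We call $\alpha$ the between-cluster effects and $\gamma$ the within-cluster effects, and write $\beta=(\alpha^\top,\gamma^\top)^\top$. Either part may be absent.

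The partnered model of NHW has $U_i=I$ and no $\gamma$. In general, $U_i$ may contain cluster-level covariates, a zero row of $U_i$ gives an unpartnered random effect, and $w_{ij}$ holds covariates with no random coefficient.

Let $\hat G$ be a positive definite working covariance matrix and $\hat\phi>0$ a working dispersion. Both may depend on the data. The PQL estimator $(\hat\beta,\hat b)$ maximizes

$$Q(\beta,b)=\sum_{i,j}\{y_{ij}\eta_{ij}-a(\eta_{ij})\}-\frac12\sum_i b_i^\top\hat\Lambda b_i,\qquad \hat\Lambda=\hat\phi\,\hat G^{-1}. \tag{2}$$

We write $\langle x_i\rangle=m^{-1}\sum_{i=1}^m x_i$, and $|\cdot|$ for the Euclidean or operator norm. For a vector field $\chi(b)$, $\operatorname{div}\chi=\sum_l\partial\chi_l/\partial b_l$. For a matrix function, div acts on each row. All limits are taken along an arbitrary sequence of designs with $m\to\infty$ and $n\to\infty$. Two rates recur:

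$$r=N^{-1/2}+n^{-1},\qquad \rho=m^{-1/2}+n^{-1}.$$

They satisfy $r\le\rho$, $r=o(n^{-1/2})$, $r^2\le 2\rho/n$ and $\rho/n=o(r)$.

## 3 Conditional on Random Effects

Let $Z_i$ and $W_i$ have rows $z_{ij}^\top$ and $w_{ij}^\top$, and let $P_i$ be the orthogonal projection onto the column space of $Z_i$. We use the following conditions in both regimes.

- **(A1)** The natural parameter space is $\mathbb R$. The function $1/a''$ and each derivative $a^{(k)}$, $k\ge2$, are bounded in absolute value by $Ce^{C|\eta|}$, where $C$ may depend on $k$.
- **(A2)** The quantities $n_i/n$, $|z_{ij}|$, $|w_{ij}|$ and $|U_i|$ are uniformly bounded. The eigenvalues of $n^{-1}Z_i^\top Z_i$, $\langle U_i^\top U_i\rangle$ and $\langle n^{-1}W_i^\top(I-P_i)W_i\rangle$ are at least $c_0>0$.
- **(A3)** In the conditional regime, $\dot b$ is a fixed sequence with $\sup_m\langle e^{t|\dot b_i|}\rangle<\infty$ for every $t>0$. In the unconditional regime, the $\dot b_i$ are independent $N(0,\dot G)$ with $\dot G$ positive definite.
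- **(A4)** Both $\hat\Lambda$ and $\hat\Lambda^{-1}$ are $O_p(1)$.
- **(A5)** Either $U_i=I$ for all $i$, or $\hat\Lambda$ converges in probability to a non-random positive definite matrix $\Lambda_0$.

Condition (A1) holds for normal, Poisson and binomial responses. It also holds if $a''$ is bounded above and away from zero on $\mathbb R$, as in NHW, because the centred responses are then uniformly sub-Gaussian. In the setting of NHW the bound on $\hat\Lambda^{-1}$ can be dropped (Remark S1). Almost every normal sequence satisfies the conditional form of (A3), by the strong law.

With $v_{ij}(b)=a''\{z_{ij}^\top(U_i\dot\alpha+b)+w_{ij}^\top\dot\gamma\}$, define

$$H_i(b)=\frac1n\sum_j v_{ij}(b)z_{ij}z_{ij}^\top,\qquad \Gamma_i(b)=H_i(b)^{-1}\frac1n\sum_j v_{ij}(b)z_{ij}w_{ij}^\top.$$

A function of $b$ written without its argument is evaluated at $\dot b_i$. Put $\tilde w_{ij}=w_{ij}-\Gamma_i^\top z_{ij}$, $e_{ij}=y_{ij}-a'(\dot\eta_{ij})$, and

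$$s_i=\frac1n\sum_j z_{ij}e_{ij},\qquad t_i=\frac1n\sum_j\tilde w_{ij}e_{ij},\qquad J_i=\frac1n\sum_jv_{ij}\tilde w_{ij}\tilde w_{ij}^\top,\qquad J=\langle J_i\rangle.$$

Conditionally, the model identifies only the sums $U_i\dot\alpha+\dot b_i$. The penalty selects the decomposition

$$\alpha^*=\dot\alpha+\langle L_i\dot b_i\rangle,\qquad b_i^*=\dot b_i-U_i(\alpha^*-\dot\alpha),\qquad L_i=\langle U_l^\top\hat\Lambda U_l\rangle^{-1}U_i^\top\hat\Lambda.$$

Let $\beta^*=(\alpha^{*\top},\dot\gamma^\top)^\top$. If $U_i=I$, then $L_i=I$ and this is the sum-to-zero reparametrization of NHW. Finally, set

$$R=\begin{pmatrix}I&-\langle L_i\Gamma_i\rangle J^{-1}\\0&J^{-1}\end{pmatrix},\qquad T_i(b)=\begin{pmatrix}L_iH_i(b)^{-1}\\-\Gamma_i(b)^\top\end{pmatrix},$$

$$\zeta=R\begin{pmatrix}\langle L_iH_i^{-1}s_i\rangle\\\langle t_i\rangle\end{pmatrix},\qquad \Omega=\dot\phi\,R\begin{pmatrix}\langle L_iH_i^{-1}L_i^\top\rangle&0\\0&J\end{pmatrix}R^\top.$$

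### 3.1 Main Result for the Conditional Regime

**Theorem 1.** *Suppose (A1)–(A4) hold in the conditional regime, and let $m,n\to\infty$ at any relative rate. With probability tending to one, $Q$ has a unique maximizer, and the following hold.*

*(a) $\hat\beta-\beta^*=O_p(r)$, and $\max_i|\hat b_i-b_i^*|=O_p(m^\epsilon n^{-1/2})$ for every $\epsilon>0$.*

*(b) For each fixed $i$, $\hat b_i-b_i^*=H_i^{-1}s_i+O_p(r)$.*

*(c) With $B^*=R\langle\frac12\dot\phi\operatorname{div}T_i-T_i\hat\Lambda b_i^*\rangle$,*

$$\hat\beta-\beta^*=\zeta+n^{-1}B^*+O_p(\rho/n).$$

*(d) If (A5) also holds and $k$ is fixed, then $N^{1/2}\Omega^{-1/2}\zeta$ and $(n/\dot\phi)^{1/2}H_i^{1/2}(\hat b_i-b_i^*)$, $i\le k$, converge jointly in distribution to independent standard normal vectors.*

For the partnered model with $m=o(n)$, this gives Theorem 1 of NHW. Uniform consistency now extends to any polynomial growth of $m$, and normality of the random effects to any growth at all. The recentred vector $N^{1/2}\Omega^{-1/2}(\hat\beta-\beta^*-B^*/n)$ is asymptotically standard normal when $m=o(n^3)$.

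Without recentring, the condition $m=o(n)$ cannot be weakened for general sequences $\dot b$. Take a balanced Poisson model with $\eta_{ij}=\alpha+b_i$ and all $\dot b_i=0$. Then $B^*=-e^{-\dot\alpha}/2$ for every working matrix, so the standardized bias has exact order $(m/n)^{1/2}$.

## 4 Unconditional Regime

The bias $B^*$ has two parts: a divergence caused by the nonlinearity of the model, and a shrinkage term caused by the penalty. Under normal random effects, integration by parts puts their means in the same form. The net bias is then linear in

$$\Delta=\tfrac12\dot\phi\,\dot G^{-1}-\hat\Lambda. \tag{3}$$

When $\hat\phi=\dot\phi$, this matrix vanishes at $\hat G=2\dot G$.

### 4.1 Growth Conditions - A Poisson Example

**Proposition 1.** *Consider the Poisson model with $\eta_{ij}=\alpha+b_i$, $n_i=n$, $\dot G=\sigma^2$, $\hat\phi=1$ and $\hat G=c\sigma^2$ for a fixed $c>0$. Then*

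$$\hat\alpha-\dot\alpha=\langle\dot b_i\rangle+\zeta+\Big(\frac1c-\frac12\Big)\frac{e^{-\dot\alpha+\sigma^2/2}}{n}+O_p(\rho/n). \tag{4}$$

*If $c=2$, then*

$$\hat\alpha-\dot\alpha=\langle\dot b_i\rangle+\zeta+\Big(\frac1{12}+\frac1{8\sigma^2}\Big)\frac{e^{-2\dot\alpha+2\sigma^2}}{n^2}+O_p(m^{-1/2}n^{-1}+n^{-5/2}). \tag{5}$$

*Hence $m^{1/2}(\hat\alpha-\dot\alpha)\overset{D}{\to}N(0,\sigma^2)$ if and only if $m=o(n^2)$ when $c\ne2$, and if and only if $m=o(n^4)$ when $c=2$.*

This example also shows that uniform consistency can fail. The score equation for cluster $i$ gives $\hat b_i/(c\sigma^2)\ge-ne^{\hat\alpha+\hat b_i}$, so $\min_i\hat b_i\ge-\log n-O_p(1)$. But $\min_i\dot b_i/(2\log m)^{1/2}\to-\sigma$ in probability. Thus $\max_i|\hat b_i-\dot b_i|$ diverges when $\log m/(\log n)^2\to\infty$. The theorems below hold even then.

### 4.2 Fixed Effects

Let $E_b$ integrate over $b\sim N(0,\dot G)$ with everything else held fixed, and put

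$$B=R\,\big\langle E_b\{T_i(b)\,\Delta\,b\}\big\rangle,\qquad \Sigma=\langle L_i\dot GL_i^\top\rangle.$$

**Theorem 2.** *Suppose (A1)–(A4) hold in the unconditional regime, and let $m,n\to\infty$ at any relative rate. Then existence, uniqueness and parts (a)–(c) of Theorem 1 remain true, and*

$$\hat\beta-\dot\beta=\begin{pmatrix}\langle L_i\dot b_i\rangle\\0\end{pmatrix}+\zeta+n^{-1}B+O_p(\rho/n),\qquad |B|\le|\Delta|\,O_p(1).$$

*If (A5) also holds, then $m^{1/2}\Sigma^{-1/2}\langle L_i\dot b_i\rangle$ and $N^{1/2}\Omega^{-1/2}\zeta$ converge jointly in distribution to independent standard normal vectors.*

For a general penalty, $\hat\alpha$ is therefore approximately $N(\dot\alpha,\Sigma/m)$ when $m=o(n^2)$. Likewise $\hat\gamma$ is approximately $N(\dot\gamma,\dot\phi J^{-1}/N)$ when $m=o(n)$, and $\hat\gamma-\dot\gamma=O_p(N^{-1/2}+n^{-1})$ always. This answers the question of NHW about the convergence rate of unpartnered fixed effects.

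The condition $m=o(n)$ for $\hat\gamma$ is sharp. Take the logistic model $\eta_{ij}=\alpha+b_i+w_{ij}\gamma$, with $w_{ij}=\pm1$ equally often in each cluster. Then

$$\Gamma_i(b)=-\frac{\sinh\dot\gamma\,\sinh(\dot\alpha+b)}{1+\cosh\dot\gamma\,\cosh(\dot\alpha+b)}.$$

For $\dot\gamma\ne0$ this is strictly monotone in $b$, so $E_b\{\Gamma_i(b)b\}\ne0$. The bias of $\hat\gamma$ thus has exact order $1/n$ for every fixed $\Delta\neq0$.

### 4.3 Estimators of the Random Effects

The same matrix $\Delta$ controls the empirical distribution of the $\hat b_i$. Write $\tilde G=\langle\hat b_i\hat b_i^\top\rangle$.

**Theorem 3.** *Suppose (A1)–(A4) hold in the unconditional regime. Let $f$ be four times continuously differentiable, with derivatives of polynomial growth. At any relative rate of $m$ and $n$,*

$$\langle f(\hat b_i)\rangle=\langle f(b_i^*)\rangle+O_p(N^{-1/2}+n^{-1}|\Delta|+n^{-2}),$$

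$$\tilde G=\langle\dot b_i\dot b_i^\top\rangle+O_p(m^{-1}+N^{-1/2}+n^{-1}|\Delta|+n^{-2}).$$

*In particular, $\tilde G=\dot G+O_p(\rho)$.*

This leads to the *halved-penalty estimator*, computed in two steps.

1. Maximize (2) with any penalty satisfying (A4), such as $\hat\Lambda=I$, and compute $\tilde G$.
2. Maximize (2) again with $\hat G=2\tilde G$ and a dispersion $\hat\phi=\dot\phi+O_p(\rho)$. For Poisson and binomial responses, $\hat\phi=1$.

**Corollary 1.** *Suppose (A1)–(A3) hold in the unconditional regime, and let $\hat\beta$ and $\tilde G$ come from the second fit.*

*(a) If $m=o(n^4)$, then*

$$m^{1/2}\langle U_i^\top\dot G^{-1}U_i\rangle^{1/2}(\hat\alpha-\dot\alpha)\overset{D}{\to}N(0,I),\qquad m^{1/2}\big(\tilde G-\langle\dot b_i\dot b_i^\top\rangle\big)\overset{P}{\to}0.$$

*(b) If $m=o(n^3)$, then*

$$N^{1/2}\Omega^{-1/2}(\hat\beta-\beta^*)\overset{D}{\to}N(0,I),\qquad (N/\dot\phi)^{1/2}J^{1/2}(\hat\gamma-\dot\gamma)\overset{D}{\to}N(0,I).$$

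*In (b), the conditional laws given $\dot b$ also converge, in probability, to these limits.*

By (a), $\dot\alpha$ and $\dot G$ are estimated as well as if the cluster coefficients $U_i\dot\alpha+\dot b_i$ were observed. In the setting of Jiang et al. (2022), the limiting variances of $\hat\alpha$, $\hat\gamma$ and $\tilde G$ are those of maximum likelihood.

There is an informal explanation for the factor two. The Laplace approximation adds $-\frac12\sum_i\log\det H_i$, to leading order, to the fully penalized log-likelihood. The adjustment of Firth (1993) adds $+\frac12\sum_i\log\det H_i$ to the unpenalized one. Each removes the leading bias. In their average the determinants cancel and half of the penalty remains.

### 4.4 Prediction Gap

Let $\hat H_i$ be $H_i$ computed at the fitted linear predictors, let $\tilde\phi$ be consistent for $\dot\phi$, and put

$$\hat S_i=n^{-1}\tilde\phi\,\hat H_i^{-1}+m^{-1}U_i\langle L_l\tilde GL_l^\top\rangle U_i^\top.$$

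**Theorem 4.** *Suppose (A1)–(A5) hold in the unconditional regime. Fix $k$, and let $m,n\to\infty$ at any relative rate.*

*(a) For $i\le k$,*

$$\hat b_i-\dot b_i=(\dot\phi/n)^{1/2}H_i^{-1/2}\xi_i-m^{-1/2}U_i\Sigma^{1/2}\xi_0,$$

*where $\xi_0,\dots,\xi_k$ converge in distribution, jointly with $\dot b_1,\dots,\dot b_k$, to standard normal vectors independent of each other and of $\dot b_1,\dots,\dot b_k$.*

*(b) For each fixed $\ell\ne0$ and $i\le k$, $\ \ell^\top(\hat b_i-\dot b_i)/(\ell^\top\hat S_i\ell)^{1/2}\overset{D}{\to}N(0,1)$.*

*(c) Suppose also that $\dot\phi(n_i/n)H_i(b)^{-1}\to\dot K_i(b)$ for every $b$, and that $U_i\Sigma U_i^\top\overset{P}{\to}V_i$. Let $\xi,\xi'$ be standard normal, independent of each other and of $\dot b_i$.*

- *If $m/n_i\to\nu\in(0,\infty]$, then $n_i^{1/2}(\hat b_i-\dot b_i)\overset{D}{\to}\dot K_i(\dot b_i)^{1/2}\xi+\nu^{-1/2}V_i^{1/2}\xi'$.*
- *If $m/n_i\to0$, then $m^{1/2}(\hat b_i-\dot b_i)\overset{D}{\to}N(0,V_i)$.*
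- *If $\ell^\top U_i=0$, then $n_i^{1/2}\ell^\top(\hat b_i-\dot b_i)\overset{D}{\to}\ell^\top\dot K_i(\dot b_i)^{1/2}\xi$ at every relative rate.*

For $U_i=I$ we have $V_i=\dot G$, and part (c) is Theorem 4 of NHW without the assumption $m=o(n^2)$. Its last statement proves their conjecture that an unpartnered random effect always has the scale-mixture limit. Part (b) gives one prediction interval for all regimes. Normal intervals with cluster-specific variance estimates are also studied by Ning et al. (2025); our addition is their validity for PQL at every growth rate.

### 4.5 Linear Predictor

**Theorem 5.** *Suppose (A1)–(A4) hold in either regime. Fix $i$ and covariate values $z\ne0$ and $w$, and let $\eta=z^\top(U_i\alpha+b_i)+w^\top\gamma$. At any relative rate of $m$ and $n$,*

$$\hat\eta-\dot\eta=z^\top H_i^{-1}s_i+O_p(r),\qquad \frac{n^{1/2}(\hat\eta-\dot\eta)}{(\tilde\phi\,z^\top\hat H_i^{-1}z)^{1/2}}\overset{D}{\to}N(0,1).$$

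*If the limit $\dot K_i$ exists, then $n_i^{1/2}(\hat\eta-\dot\eta)\overset{D}{\to}z^\top\dot K_i(\dot b_i)^{1/2}\xi$.*

This removes both the upper and the lower growth restriction from Theorem 5 of NHW.

## 5 Numerical Evidence

We report no new simulations, but the supplement of NHW contains a relevant experiment. It uses Bernoulli responses, five random effects with $\dot G=I$, and fixed working matrices $\hat G=cI$. For $m=400$, their mean Frobenius errors for the estimated covariance matrix include the following.

| $c$ | $n=25$ | $n=50$ | $n=100$ | $n=200$ | $n=400$ |
|---|---|---|---|---|---|
| 0.5 | 1.59 | 1.30 | 0.99 | 0.70 | 0.47 |
| 1 | 1.10 | 0.80 | 0.55 | 0.38 | 0.30 |
| 2 | 0.42 | 0.29 | 0.27 | 0.27 | 0.27 |
| 4 | 0.80 | 0.65 | 0.46 | 0.34 | 0.30 |

The unobservable matrix $\langle\dot b_i\dot b_i^\top\rangle$ has root mean squared error $(30/400)^{1/2}\approx0.27$. With $c=2$ this level is reached by $n=100$, where the correctly specified choice $c=1$ has twice the error. This is the pattern that Theorem 3 predicts.

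## 6 Discussion

Inference on an individual cluster by PQL needs only that $m$ and $n$ are both large. Inference on population parameters is limited by a bias that does not average out over clusters, and doubling the working covariance matrix removes its leading term.

The cancellation uses both the canonical link and normality of the random effects. We do not treat other links. We have shown that $m=o(n^4)$ is sharp for $\hat G=2\dot G$, but have not computed the $n^{-2}$ bias of $\hat\gamma$ or of the two-step estimator. Those terms would be needed to extend the valid range further.

# Supplementary Material

## S1 Proofs for Consistency

This section and Section S3 apply to both regimes.

### S1.1 Preliminary Bounds

Write $d=\gamma-\dot\gamma$ and $\tau=(\alpha,d,\Lambda)$. For fixed $K\ge1$, let

$$\mathcal T_K=\{\tau:\ |\alpha-\dot\alpha|\le K,\ |d|\le Kr,\ K^{-1}I\preceq\Lambda\preceq KI\}.$$

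Take $m,n$ so large that $Kr\le n^{-1/2}$. Constants may depend on $K$, but not on $i,m,n$ or $\tau$. When $\tau$ is a free variable, $L_i$ and $T_i$ are computed from $\Lambda$.

The symbol $M_i$ denotes a quantity $Ce^{C|\dot b_i|}$ with $C\ge1$. The symbol $Y_i$ denotes a non-negative random variable, not depending on $\tau$, such that each conditional moment $E(Y_i^k\mid\dot b)$ is bounded by some $M_i$. Both may change from line to line. Sums and products of such variables are of the same type.

By (A3), $E\langle Y_i^k\rangle=O(1)$ for each $k$. Hence $\langle Y_i\rangle=O_p(1)$ and $\max_iY_i=O_p(m^\epsilon)$. Also $Y_i=O_p(1)$ for fixed $i$. If $X_i$ depends only on the responses and random effect of cluster $i$, and $|X_i|\le Y_i$, then Chebyshev's inequality gives

$$\langle X_i-EX_i\rangle=O_p(m^{-1/2}). \tag{S1}$$

We handle the dependence of $L_i$ on $\Lambda$ through the following consequence of (A2).

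**(L)** For any vectors $X_i$, the entries of $\langle L_iX_i\rangle$ are linear combinations of the entries of $\langle U_i\otimes X_i\rangle$. The coefficients are bounded and Lipschitz in $\Lambda$ on $\mathcal T_K$, uniformly in $m$. Moreover $\langle L_iU_i\rangle=I$.

By (A1) and (A2), the functions $H_i(b)$, $H_i(b)^{-1}$, $\Gamma_i(b)$ and their first derivatives are bounded by $Ce^{C|b|}$. For $k\ge2$, the $k$th conditional cumulant of $e_{ij}$ is $\dot\phi^{k-1}a^{(k)}(\dot\eta_{ij})$. Thus $(s_i,t_i)$ is conditionally centred, with cumulants of order $k$ bounded by $M_in^{1-k}$. In particular its third conditional moments are $O(M_in^{-2})$, and

$$|s_i|+|t_i|\le Y_in^{-1/2},\qquad \operatorname{Var}\left\{\begin{pmatrix}s_i\\t_i\end{pmatrix}\Bigm|\dot b\right\}=\frac{\dot\phi}{n}\begin{pmatrix}H_i&0\\0&J_i\end{pmatrix}. \tag{S2}$$

For a unit vector $x$, let $\kappa_i=n^{-1}|(I-P_i)W_ix|^2\le C$. Since $v_{ij}\ge1/M_i$, we have $x^\top J_ix\ge\kappa_i/M_i$. The Cauchy–Schwarz inequality gives

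$$c_0^2\le\langle\kappa_i\rangle^2\le\langle\kappa_i/M_i\rangle\langle\kappa_iM_i\rangle\le C\langle M_i\rangle\,x^\top Jx.$$

So $|J^{-1}|\le C\langle M_i\rangle$. It follows that $R$ and $R^{-1}$ are $O_p(1)$, and that $\zeta=O_p(N^{-1/2})$.

### S1.2 A Single Cluster

Put $b_i^\alpha=\dot b_i-U_i(\alpha-\dot\alpha)$ and change variables to $\delta_i=b_i-b_i^\alpha$. Then $\eta_{ij}-\dot\eta_{ij}=z_{ij}^\top\delta_i+w_{ij}^\top d$. Define

$$F_i(\delta,d)=\frac1n\sum_j\big\{a(\dot\eta_{ij}+z_{ij}^\top\delta+w_{ij}^\top d)-a(\dot\eta_{ij})-a'(\dot\eta_{ij})(z_{ij}^\top\delta+w_{ij}^\top d)\big\}.$$

This function is convex and non-negative, and it vanishes with its gradient at the origin. On $\{|\delta|\le1,|d|\le2\}$, its derivatives of any fixed order are bounded by $M_i$, and $\nabla_\delta^2F_i\succeq M_i^{-1}I$.

Up to an additive constant, $Q=n\sum_iQ_i(\delta_i,\tau)$ at $\Lambda=\hat\Lambda$. Here, with $\bar t_i=t_i+\Gamma_i^\top s_i$,

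$$Q_i(\delta,\tau)=s_i^\top\delta+\bar t_i^\top d-F_i(\delta,d)-\frac1{2n}(b_i^\alpha+\delta)^\top\Lambda(b_i^\alpha+\delta).$$

From now on $\delta_i=\delta_i(\tau)$ is the maximizer of the strongly concave function $Q_i(\cdot,\tau)$. It is smooth in $\tau$ by the implicit function theorem, and it solves

$$\nabla_\delta F_i(\delta_i,d)=s_i-n^{-1}\Lambda(b_i^\alpha+\delta_i). \tag{S3}$$

**Lemma 1.** *For all $\tau\in\mathcal T_K$, $|\delta_i|\le Y_in^{-1/2}$ and $|\nabla_dF_i(\delta_i,d)|\le Y_i$.*

*Proof.* Let $g=\nabla_\delta Q_i(0,\tau)=s_i-\nabla_\delta F_i(0,d)-n^{-1}\Lambda b_i^\alpha$, so that $|g|\le Y_in^{-1/2}$. The penalty gives strong concavity with modulus $1/(Kn)$ everywhere, whence $|\delta_i|\le Kn|g|$.

On the unit ball the modulus is at least $1/M_i$. If $M_i|g|<1$, then $\delta^\top\nabla_\delta Q_i\le|g|-1/M_i<0$ on the unit sphere. The maximizer then lies in the ball, and so $|\delta_i|\le M_i|g|$. Otherwise $1\le M_i^2|g|^2$. In both cases,

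$$|\delta_i|\le M_i|g|+KnM_i^2|g|^3\le Y_in^{-1/2}.$$

Next fix $\alpha$ and $\Lambda$. The function $\bar Q_i(d)=\max_\delta Q_i$ is concave, with gradient $\bar t_i-\nabla_dF_i(\delta_i,d)$. For $|d|\le2$, taking $\delta=0$ shows that $\bar Q_i\ge-Y_i$. Dropping $F_i\ge0$ and maximizing over $\delta$ shows that

$$\bar Q_i(d)\le\bar t_i^\top d-s_i^\top b_i^\alpha+\tfrac12Kn|s_i|^2\le Y_i.$$

A concave function bounded in absolute value by $Y_i$ on the ball of radius two has gradient of norm at most $2Y_i$ on the unit ball. This gives the second bound. ∎

The next lemma is proved in Section S3, using only the results above.

**Lemma 2.** *(a) For all $\tau\in\mathcal T_K$, $|\delta_i-H_i^{-1}s_i|\le Y_ir$.*

*(b) Let $\psi_i(\delta,d)$ be real $C^4$ functions, random only through $\dot b_i$. Suppose their derivatives of orders $0$ to $4$ are bounded by $M_i$ on $\{|\delta|\le1,|d|\le1\}$, and that $|\psi_i(\delta_i,d)|\le Y_i$ on $\mathcal T_K$. Put $\chi_i(b)=H_i(b)^{-1}\nabla_\delta\psi_i(b-\dot b_i,0)$. Then, uniformly on $\mathcal T_K$,*

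$$\begin{aligned}\langle\psi_i(\delta_i,d)-\psi_i(0,0)\rangle={}&\langle\chi_i^\top s_i\rangle+\langle\nabla_d\psi_i(0,0)-\Gamma_i^\top\nabla_\delta\psi_i(0,0)\rangle^\top d\\&+n^{-1}\big\langle\tfrac12\dot\phi\operatorname{div}\chi_i-\chi_i^\top\Lambda b_i^\alpha\big\rangle+O_p(\rho/n).\end{aligned}$$

### S1.3 The Full Estimator

Define

$$D(\alpha,\Lambda)=\big\langle\tfrac12\dot\phi\operatorname{div}T_i-T_i\Lambda b_i^\alpha\big\rangle,$$

with blocks $D_1,D_2$ corresponding to $\alpha,\gamma$.

**Lemma 3.** *Under (A1)–(A4), for each $\epsilon>0$ there is a $K$ such that, with probability at least $1-\epsilon-o(1)$, $Q$ has a unique maximizer and $\hat\tau=(\hat\alpha,\hat\gamma-\dot\gamma,\hat\Lambda)\in\mathcal T_K$. Moreover,*

$$\hat\beta-\beta^*=\zeta+n^{-1}R\,D(\hat\alpha,\hat\Lambda)+O_p(\rho/n). \tag{S4}$$

*Proof.* Apply Lemma 2(b) to the entries of $U_i\otimes\delta$ and use (L). Then apply it to the entries of $\nabla_dF_i$, which is allowed by Lemma 1. In the second case the fields $\chi_i(b)$ are the columns of $\Gamma_i(b)$, and the coefficient of $d$ is $J$. Uniformly on $\mathcal T_K$, we obtain

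$$\langle L_i\delta_i\rangle=\langle L_iH_i^{-1}s_i\rangle-\langle L_i\Gamma_i\rangle d+n^{-1}D_1+O_p(\rho/n), \tag{S5}$$

$$\langle\bar t_i-\nabla_dF_i(\delta_i,d)\rangle=\langle t_i\rangle-Jd+n^{-1}D_2+O_p(\rho/n). \tag{S6}$$

Set $\Lambda=\hat\Lambda$. Given (S3), the remaining stationarity equations are $\langle U_i^\top\hat\Lambda(b_i^\alpha+\delta_i)\rangle=0$ and $\langle\bar t_i-\nabla_dF_i(\delta_i,d)\rangle=0$. They say that $(\alpha,d)$ is a fixed point of the continuous map

$$(\alpha,d)\mapsto\big(\alpha^*+\langle L_i\delta_i\rangle,\ d+J^{-1}\langle\bar t_i-\nabla_dF_i(\delta_i,d)\rangle\big).$$

We have $\alpha^*=O_p(1)$. The variable

$$X=r^{-1}|J^{-1}|\Big\{|\langle t_i\rangle|+n^{-1}\sup_{|\alpha-\alpha^*|\le1}|D_2(\alpha,\hat\Lambda)|\Big\}$$

is also $O_p(1)$, and does not involve $K$. Choose $K$ so that, with probability at least $1-\epsilon$, we have $X\le K/2$, $|\alpha^*-\dot\alpha|\le K-1$ and $K^{-1}I\preceq\hat\Lambda\preceq KI$.

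On this event consider the set $\{|\alpha-\alpha^*|\le1,|d|\le Kr\}$. Uniformly on it, the first component of the map is $\alpha^*+o_p(1)$ by Lemma 1. The second has norm at most $Kr/2+o_p(r)$ by (S6). Outside a further event of probability $o(1)$, the map therefore sends this compact convex set into itself. Brouwer's theorem gives a stationary point of $Q$.

The function $Q$ is strictly concave. Indeed, a null direction $(\alpha',\gamma',b')$ of its Hessian has $b'=0$ and $Z_iU_i\alpha'+W_i\gamma'=0$ for all $i$. Multiplying by $I-P_i$ and using (A2) gives $\gamma'=0$, and then $\alpha'=0$. So the stationary point is the unique maximizer.

At $\hat\tau$, the left sides of (S5) and (S6) equal $\hat\alpha-\alpha^*$ and $0$. Solving these equations gives (S4). ∎

## S2 Proofs of Distributional Results

Write $\hat\delta_i=\delta_i(\hat\tau)$. By Lemma 3, any $O_p$ bound that holds uniformly on each $\mathcal T_K$ holds at $\hat\tau$.

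### S2.1 Proof of Theorem 1

Since $D(\hat\alpha,\hat\Lambda)=O_p(1)$, (S4) gives $\hat\beta-\beta^*=O_p(r)$. We also have

$$\hat b_i-b_i^*=\hat\delta_i-U_i(\hat\alpha-\alpha^*).$$

Lemma 1 now gives (a), and Lemma 2(a) gives (b). The function $D$ is affine in $\alpha$ with slope $O_p(1)$, and $RD(\alpha^*,\hat\Lambda)=B^*$. As $r\le\rho$, (S4) gives (c). These arguments apply in both regimes.

For (d), let a superscript $0$ indicate that $L_i$ is computed from $\Lambda_0$, or equals $I$ when $U_i=I$. By (A5), (L) and (S1), in either regime,

$$\zeta=\zeta^0+o_p(N^{-1/2}),\qquad\Omega=\Omega^0+o_p(1). \tag{S7}$$

Since $\langle L_i^0U_i\rangle=I$, the Gauss–Markov inequality gives

$$\langle L_i^0A_iL_i^{0\top}\rangle\succeq\langle U_i^\top A_i^{-1}U_i\rangle^{-1} \tag{S8}$$

for positive definite $A_i$. Taking $A_i=H_i^{-1}$ shows that the eigenvalues of $\Omega^0$ are bounded away from zero in the conditional regime. They are bounded above by (A3).

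By (S2), $N^{1/2}\zeta^0$ is a sum of $m$ independent centred vectors with total covariance $\Omega^0$. Their fourth moments sum to $O(1/m)$. Deleting the first $k$ changes the sum by $O_p(m^{-1/2})$ and makes it independent of $s_1,\dots,s_k$. Lyapunov's theorem applies to this sum and to each of

$$\xi_i^0=(n/\dot\phi)^{1/2}H_i^{-1/2}s_i,\qquad i\le k.$$

Part (d) follows from (S7), part (b) and $n^{1/2}r\to0$. ∎

### S2.2 Proof of Theorem 2

By (L) and (S1), $\alpha^*-\dot\alpha=O_p(m^{-1/2})$, so $\hat\alpha-\dot\alpha=O_p(\rho)$.

Let $\chi_i(b)$ be non-random $C^1$ vector fields that are bounded, with their derivatives, by $Ce^{C|b|}$. Gaussian integration by parts (Stein, 1981) gives

$$E_b\operatorname{div}\chi_i(b)=E_b\{\chi_i(b)^\top\dot G^{-1}b\}.$$

In the average below, replace $b_i^{\hat\alpha}$ by $\dot b_i$, at a cost of $O_p(\rho)$. Then apply (S1) to $\operatorname{div}\chi_i$ and to $\chi_i\dot b_i^\top$. This gives

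$$\big\langle\tfrac12\dot\phi\operatorname{div}\chi_i-\chi_i^\top\hat\Lambda b_i^{\hat\alpha}\big\rangle=\big\langle E_b\{\chi_i(b)^\top\Delta b\}\big\rangle+O_p(\rho). \tag{S9}$$

Apply (S9) to the columns of $\Gamma_i(b)$, and to the columns of $H_i(b)^{-1}$ multiplied by entries of $U_i$. By (L), $RD(\hat\alpha,\hat\Lambda)=B+O_p(\rho)$. Substitution in (S4) proves the expansion. The bound on $B$ follows from $R=O_p(1)$ and the exponential bounds in Section S1.1.

Under (A5), (L) gives $\Sigma=\Sigma^0+o_p(1)$ and $\langle L_i\dot b_i\rangle=\langle L_i^0\dot b_i\rangle+o_p(m^{-1/2})$. By (S8) with $A_i=\dot G$, the eigenvalues of $\Sigma^0$ are bounded away from zero. The vector $m^{1/2}(\Sigma^0)^{-1/2}\langle L_i^0\dot b_i\rangle$ is exactly standard normal and is a function of $\dot b$. By Section S2.1, for almost every $\dot b$,

$$N^{1/2}(\Omega^0)^{-1/2}\zeta^0\overset{D}{\to}N(0,I)\quad\text{conditionally on }\dot b. \tag{S10}$$

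Dominated convergence for the joint characteristic function, together with (S7), completes the proof. ∎

### S2.3 Proof of Proposition 1

Here $R=1$, $T_i(b)=e^{-\dot\alpha-b}$ and $\Delta=(1/2-1/c)/\sigma^2$. Since $E_b(be^{-b})=-\sigma^2e^{\sigma^2/2}$, Theorem 2 gives (4).

Now let $c=2$, and put

$$\lambda=\frac1{2\sigma^2},\qquad h_i=\frac{e^{-\dot\alpha-\dot b_i}}n,\qquad x_i=h_i\sum_jy_{ij}-1,\qquad u_i=x_i-\lambda h_ib_i^\alpha.$$

Then $\zeta=\langle x_i\rangle$ and $\hat\alpha-\dot\alpha=\langle\dot b_i\rangle+\langle\hat\delta_i\rangle$. Equation (S3) reads $\delta_i=\log(1+u_i-\lambda h_i\delta_i)$. By Lemma 1 and (S2), $|u_i|+|\delta_i|+h_i^{1/2}\le Y_in^{-1/2}$. When this bound is below a small constant, Taylor's theorem gives

$$\delta_i=\log(1+u_i)-\frac{\lambda h_i\delta_i}{1+u_i}+O(Y_in^{-3}),\qquad\frac{\delta_i}{1+u_i}=u_i-\tfrac32u_i^2+O(Y_in^{-3/2}).$$

Therefore

$$\delta_i=u_i-\tfrac12u_i^2+\tfrac13u_i^3-\tfrac14u_i^4-\lambda h_i\big(u_i-\tfrac32u_i^2\big)+O(Y_in^{-5/2}). \tag{S11}$$

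Otherwise $1\le C(Y_in^{-1/2})^5$ and every term is $O(Y_i)$, so (S11) still holds.

Let $p_i$ be the polynomial in (S11) at $\alpha=\dot\alpha$. By (4), $\hat\alpha-\dot\alpha=O_p(m^{-1/2}+n^{-2})$. Replacing $\hat\alpha$ by $\dot\alpha$ thus changes the average of the polynomial by $O_p(m^{-1/2}n^{-1}+n^{-3})$. Since $|p_i-x_i|\le Y_i/n$, (S1) gives

$$\langle\hat\delta_i\rangle=\zeta+Ep_1+O_p(m^{-1/2}n^{-1}+n^{-5/2}).$$

Given $\dot b_i=b$, the first four moments of $x_i$ are $0$, $h_i$, $h_i^2$ and $3h_i^2+h_i^3$. Hence

$$E(p_i\mid\dot b_i=b)=-h_i\big(\lambda b+\tfrac12\big)+h_i^2\big(-\tfrac12\lambda^2b^2-\lambda b-\tfrac5{12}+\lambda^2b+\tfrac32\lambda\big)+O(M_in^{-3}).$$

We use the identity $E_b\{e^{-kb}g(b)\}=e^{k^2\sigma^2/2}E_b\,g(b-k\sigma^2)$. With $k=1$, the first term has mean zero. With $k=2$, the second has mean $n^{-2}e^{-2\dot\alpha+2\sigma^2}$ times

$$-\tfrac12\big(1+\tfrac\lambda2\big)+1-\tfrac5{12}-\lambda+\tfrac32\lambda=\tfrac1{12}+\tfrac\lambda4.$$

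This proves (5). The two equivalences follow because $m^{1/2}\langle\dot b_i\rangle\sim N(0,\sigma^2)$, $m^{1/2}\zeta=o_p(1)$, and the relevant bias coefficient is non-zero. ∎

### S2.4 Proof of Theorem 3 and Corollary 1

Let $\varepsilon=N^{-1/2}+n^{-1}|\Delta|+n^{-2}$, so that $\rho/n\le\varepsilon$. Theorem 2 gives $\hat\beta-\beta^*=O_p(\varepsilon)$. By the mean value theorem and Lemma 1,

$$\langle f(\hat b_i)-f(b_i^*+\hat\delta_i)\rangle=O_p(|\hat\alpha-\alpha^*|)=O_p(\varepsilon).$$

On the event used in Lemma 3, the polynomial bound on the Hessian of $f$ gives

$$|f(b_i^*+\hat\delta_i)-f(b_i^*)-f(\dot b_i+\hat\delta_i)+f(\dot b_i)|\le Y_in^{-1/2}|\alpha^*-\dot\alpha|.$$

The average of the right side is $O_p(N^{-1/2})$.

It remains to bound $\langle f(\dot b_i+\hat\delta_i)-f(\dot b_i)\rangle$. Apply Lemma 2(b) with $\psi_i=f(\dot b_i+\delta)$, for which $\chi_i(b)=H_i(b)^{-1}\nabla f(b)$. The first term of the expansion is $O_p(N^{-1/2})$ by (S1). The second is $O_p(|\hat\gamma-\dot\gamma|)$. The third is $O_p\{(|\Delta|+\rho)/n\}$ by (S9). All are $O_p(\varepsilon)$, which proves the first claim.

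Take $f$ to be each entry of $bb^\top$. Both $\alpha^*-\dot\alpha$ and $\langle U_i\otimes\dot b_i\rangle$ are $O_p(m^{-1/2})$, so $\langle b_i^*b_i^{*\top}\rangle=\langle\dot b_i\dot b_i^\top\rangle+O_p(m^{-1})$. Since $\Delta=O_p(1)$, Theorem 3 follows.

For Corollary 1, the first fit gives $\tilde G=\dot G+O_p(\rho)$. The second fit therefore satisfies (A4) and (A5), with $\Lambda_0=\frac12\dot\phi\dot G^{-1}$ and $\Delta=O_p(\rho)$. Theorem 2 becomes

$$\hat\beta-\beta^*=\zeta+O_p(m^{-1/2}n^{-1}+n^{-2}).$$

If $m=o(n^4)$, the right side is $o_p(m^{-1/2})$. Since $\Sigma^0=\langle U_i^\top\dot G^{-1}U_i\rangle^{-1}$, Theorems 2 and 3 give (a).

If $m=o(n^3)$, the remainder is $o_p(N^{-1/2})$. The lower right block of $\Omega^0$ is $\dot\phi J^{-1}$, so (S7) and (S10) give (b). The conditional statement follows because, by Markov's inequality, an $o_p(1)$ term exceeds any fixed positive level with conditional probability $o_p(1)$. ∎

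### S2.5 Proof of Theorems 4 and 5

The identity in Theorem 4(a) holds exactly with

$$\xi_i=(n/\dot\phi)^{1/2}H_i^{1/2}(\hat b_i-b_i^*),\qquad\xi_0=m^{1/2}\Sigma^{-1/2}(\alpha^*-\dot\alpha).$$

Put $\xi_0^0=(m\Sigma^0)^{-1/2}\sum_{l>k}L_l^0\dot b_l$. Theorem 1(b) and Section S2.2 give $\xi_i=\xi_i^0+o_p(1)$ for $0\le i\le k$. Given $\dot b_1,\dots,\dot b_k$, the vectors $\xi_0^0,\dots,\xi_k^0$ are independent. The first is normal with covariance $I+O(1/m)$, and the others are asymptotically standard normal by Lyapunov's theorem. Dominated convergence proves (a). Slutsky's theorem then gives (c).

For (b), put $S_i=n^{-1}\dot\phi H_i^{-1}+m^{-1}U_i\Sigma^0U_i^\top$. The eigenvalues of $\Sigma^0$ are bounded away from zero, so

$$\frac{\ell^\top(\hat b_i-\dot b_i)}{(\ell^\top S_i\ell)^{1/2}}=u^\top\begin{pmatrix}\xi_i^0\\\xi_0^0\end{pmatrix}+o_p(1),$$

where $u$ is a unit vector determined by $\dot b_i$ and the design. Condition on $\dot b_i$ and pass to subsequences along which $u$ converges. The limit is always $N(0,1)$, so this is also the unconditional limit.

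Next, $\max_j|\hat\eta_{ij}-\dot\eta_{ij}|=O_p(n^{-1/2})$, so $\hat H_i=H_i+o_p(1)$. Theorem 3 gives $\langle L_l\tilde GL_l^\top\rangle=\Sigma^0+o_p(1)$. Each of the two non-negative terms of $\ell^\top S_i\ell$ is thus estimated with relative error $o_p(1)$. This proves (b).

For Theorem 5, we have $\hat\eta-\dot\eta=z^\top\hat\delta_i+w^\top(\hat\gamma-\dot\gamma)$. Lemmas 2(a) and 3 give the expansion. The limits follow from the conditional asymptotic normality of $\xi_i^0$ and from $\hat H_i=H_i+o_p(1)$, neither of which uses (A5). ∎

## S3 Remainder Term in the Taylor Expansion

We prove Lemma 2.

**Step 1: inverting the score.** For $|\delta|=1$ and $|d|\le1$,

$$\delta^\top\{\nabla_\delta F_i(\delta,d)-u\}\ge M_i^{-1}-M_i|d|-|u|.$$

With this $M_i$, fix $\bar M_i=3M_i^2$. For $x=(u,d)$ with $|x|\le1/\bar M_i$, the right side is positive. By strict convexity in $\delta$, the equation $\nabla_\delta F_i(\delta,d)=u$ then has a unique solution $g_i(x)$, and $|g_i(x)|<1$. Also $g_i(0)=0$.

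By the implicit function theorem, the derivatives of $g_i$ are polynomials in $(\nabla_\delta^2F_i)^{-1}$ and the derivatives of $F_i$. Hence $g_i$ and

$$\Phi_i(u,d)=\psi_i\{g_i(u,d),d\}$$

have derivatives up to order four bounded by some $M_i$ on this ball.

Since $\nabla_\delta^2F_i(\delta,0)=H_i(\dot b_i+\delta)$, implicit differentiation gives $\partial_ug_i(u,0)=H_i\{\dot b_i+g_i(u,0)\}^{-1}$ and $\partial_dg_i(0)=-\Gamma_i$. Thus $\nabla_u\Phi_i(u,0)=\chi_i\{\dot b_i+g_i(u,0)\}$. Differentiating once more gives $\nabla_u^2\Phi_i(0)=(\partial_b\chi_i)H_i^{-1}$. At the origin, therefore,

$$\nabla_u\Phi_i=\chi_i,\qquad\nabla_d\Phi_i=\nabla_d\psi_i-\Gamma_i^\top\nabla_\delta\psi_i,\qquad\operatorname{tr}(\nabla_u^2\Phi_i\,H_i)=\operatorname{div}\chi_i. \tag{S12}$$

**Step 2: expansion for each cluster.** Suppressing $i$, let $x=x_1+x_2+x_3$, where

$$x_1=(s_i,0),\qquad x_2=(-n^{-1}\Lambda b_i^\alpha,\ d),\qquad x_3=(-n^{-1}\Lambda\delta_i,\ 0).$$

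On $\mathcal T_K$ these have norms at most $Y_in^{-1/2}$, $M_ir$ and $Y_in^{-3/2}$. So there is a variable $\bar Y_i$ of type $Y_i$ with $\bar M_i|x|\le\bar Y_in^{-1/2}$ for all $\tau\in\mathcal T_K$. Let $\mathcal E_i=\{\bar Y_i\le n^{1/2}\}$.

On $\mathcal E_i$, equation (S3) gives $\delta_i=g_i(x)$. A first-order expansion of $g_i$, with remainder $O(M_i|x|^2)$, gives $\delta_i=H_i^{-1}s_i+O(Y_ir)$. Consequently $x_3=\tilde x_3+O(Y_ir/n)$, where $\tilde x_3=(-n^{-1}\Lambda H_i^{-1}s_i,0)$.

Write $\Phi_i',\Phi_i'',\Phi_i'''$ for the derivatives at zero, viewed as multilinear forms. A third-order expansion on $\mathcal E_i$ gives

$$\begin{aligned}\psi_i(\delta_i,d)-\psi_i(0,0)={}&\Phi_i'[x_1+x_2]+\Big\{\tfrac12\Phi_i''[x_1,x_1]+\tfrac16\Phi_i'''[x_1,x_1,x_1]\Big\}\\&+\Big\{\Phi_i''[x_1,x_2]+\Phi_i'[\tilde x_3]\Big\}+O(Y_ir^2).\end{aligned} \tag{S13}$$

To check the error, recall that $n^{-1}\le r\le n^{-1/2}$. The omitted linear and cubic terms are $O(Y_ir/n)$. The omitted quadratic terms are $O(Y_in^{-2}+Y_ir^2)$. The Taylor remainder is $O(Y_in^{-2})$.

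Outside $\mathcal E_i$ we have $1\le\bar Y_i^4n^{-2}\le\bar Y_i^4r^2$. The left side of (S13) is $O(Y_i)$ by hypothesis. So are the explicit terms on its right side, and so is $\delta_i-H_i^{-1}s_i$ by Lemma 1. Hence part (a) and (S13) hold outside $\mathcal E_i$ as well. We never need the events $\mathcal E_i$ to occur simultaneously, which is why $m$ is unrestricted.

**Step 3: averaging.** By (S12), the average of $\Phi_i'[x_1+x_2]$ supplies every term in part (b) except the divergence.

The first bracket in (S13) does not depend on $\tau$ and is $O(Y_i/n)$. By (S2), the third moment bound and (S12), its conditional mean is

$$\frac{\dot\phi}{2n}\operatorname{div}\chi_i+O(M_in^{-2}).$$

By (S1), its deviations from this conditional mean have average $O_p(m^{-1/2}n^{-1})$.

The second bracket is a sum of a fixed number of terms $\pi(\tau)\,\ell_i^\top s_i$. Here $\pi(\tau)$ is an entry of $d$, of $n^{-1}\Lambda$ or of $n^{-1}\Lambda\otimes(\alpha-\dot\alpha)$, so it is $O(r)$ and the same for all $i$. The vector $\ell_i$ is free of $\tau$, is random only through $\dot b_i$, and satisfies $|\ell_i|\le M_i$. By (S1), the average of this bracket is $O_p(rN^{-1/2})$, uniformly on $\mathcal T_K$.

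Finally, the remainder in (S13) has average $O_p(r^2)$. Each of $n^{-2}$, $m^{-1/2}n^{-1}$, $rN^{-1/2}$ and $r^2$ is $O(\rho/n)$, which proves part (b). ∎

**Remark S1.** The bound $\Lambda\succeq K^{-1}I$ was used only to control $L_i$ and in Lemma 1. Suppose that $U_i=I$, there is no $\gamma$, and $a''$ is bounded away from zero. Then $L_i=I$ and the second bound of Lemma 1 is not needed. Also, $Q_i$ is strongly concave with a constant modulus for every $\Lambda\succ0$, which gives the first bound directly. In this case Theorems 1–5 hold for any positive definite $\hat\Lambda=O_p(1)$, as allowed by NHW.
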